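\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{assumption}{\bf Assumption}[section]
\newenvironment{pf}{\emph{Proof:} }{\hfill$\blacksquare$\par\medskip}
\newcommand{\att}{\mathcal{A}}

\begin{document}

\title{On the undecidability of exact performance analysis for receding-horizon control under replay attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers a linear plant whose actuator stores a receding-horizon plan and follows it while an attacker replays old messages. For long enough horizons, the resulting infinite-horizon cost is known to be at most a constant times the finite-horizon optimal value. We ask for the best constant. For every fixed horizon $N$ and every bound $1\le S<N$ on consecutive replays, we prove that it is undecidable whether the attacker can raise this constant at all. This holds for single-input plants of a fixed, large dimension, with identity weights, no active constraints and arbitrarily small system matrices. For one fixed plant of this kind, it is undecidable from the initial state whether some attack increases the cost. We also show that any finite list of gains arises as the successive finite-horizon optimal gains of an augmented plant. Consequently, for multi-input plants, the number of replays that the loop survives can be an arbitrary function of the horizon over any finite range.
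\end{abstract}

\section{Introduction}

A controller that reaches its actuator through an open network must expect some commands to be lost or replaced. A standard defense is to transmit a whole plan of future inputs, so that the actuator has something to apply when a message is rejected. Zhu and Mart\'inez~\cite{ZM} analyzed this defense against an attacker who replays at most $S$ messages in a row. For a sufficiently long horizon $N$, they proved exponential stability and bounded the infinite-horizon cost by $\frac{1}{1-\gamma_{N,S}}V_N(x(0))$. Here $V_N$ is the optimal $N$-step cost and $\gamma_{N,S}<1$ is explicit.

This paper asks for the smallest constant that can replace $\frac{1}{1-\gamma_{N,S}}$ for a given plant. Without attacks or active constraints, the answer is a generalized eigenvalue. With attacks the loop switches, but its modes are special. They are consecutive gains of one Riccati recursion, they are visited in a prescribed order, and they minimize truncations of the very cost that is being measured. One might therefore hope for an exact test. We show that there is none.

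\emph{Literature review.} Performance bounds for receding-horizon control with a time-varying number of open-loop steps are given in~\cite{GPSW}. Bounds for the linear-quadratic case appear in~\cite{STD}, and exact worst-case values of finite-horizon criteria over classes of plants are computed in~\cite{CBH}. Optimal jamming schedules for an LQG problem are derived in~\cite{ZCSC}. Under data losses constrained by an automaton, controllability and observability remain decidable~\cite{JKH}.

On the negative side, the emptiness problem for probabilistic automata is undecidable; see~\cite{Rote} for its history and for the version used here. It implies undecidability for the boundedness of matrix products~\cite{BT} and for discounted planning problems~\cite{MHC}, and we follow these papers in reducing from it. Their transition matrices are not tied to an optimal control problem. The closest work on predictive control is by L\"ofberg~\cite{Lof}, who proves that global asymptotic stability of \emph{constrained} linear predictive control is undecidable. His reductions rely on active constraints, and he notes that the unconstrained case reduces to an eigenvalue test. He also appends states to shape a one-step quadratic program, a device that we extend to a whole range of horizons. Matching one prescribed gain by tuning the weights is studied in~\cite{DB}. Counterexamples to monotonicity and stability conjectures for Riccati iterates are collected in~\cite{BGPK}.

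\emph{Contributions.} We prove that it is undecidable whether replay attacks raise the best constant. The plants have one input, identity weights and a fixed dimension, no constraint is active, and every step of the closed loop is a contraction. The obstruction is thus present even when stability is evident. The proof has three ingredients. The first is an exact realization of arbitrary gains and of a suitable cost by one linear-quadratic problem. The second is a simulation of an automaton in which the attacker only switches one scalar signal on and off. The third is a vanishing charge on replays, which extends the conclusion from one initial state to all of them. The realization result also shows that, for multi-input plants, the true security level can be any function of the horizon over a finite range.

\section{Attack-resilient receding-horizon control}

\subsection{The plant and the attacker}

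Consider the plant
\begin{align}
x(t+1)=Ax(t)+Bu(t),\qquad x(t)\in\mathbb{R}^n,\quad u(t)\in\mathbb{R}^m.\label{plant}
\end{align}
The running cost is $\|x\|^2+\|u\|^2$. All norms without a subscript are Euclidean or spectral, and $\|x\|_W^2\triangleq x^TWx$. We call the plant \emph{rational} if $A$ and $B$ have rational entries.

As in~\cite{ZM}, $\vartheta(t)=1$ means that the message of time $t$ is replaced by a replay, and $\vartheta(t)=0$ means that it is delivered. Replays are detected. The counter $s(t)$ equals $s(t-1)+1$ if $\vartheta(t)=1$, and $0$ otherwise.

\begin{assumption}\textbf{(Bounded bursts)} We have $\vartheta(0)=0$ and $s(t)\le S$ for all $t$, where $0\le S\le N-1$. The set of such sequences is denoted by $\att_S$.
\end{assumption}

\subsection{The control law and its performance}

For $j\ge1$, the $j$-QP at $x$ is
\begin{align*}
V_j(x)\triangleq\min\Big\{\sum_{\tau=0}^{j-1}\big(\|x_\tau\|^2+\|u_\tau\|^2\big)+\|x_j\|^2\;\Big|\;x_0=x,\ x_{\tau+1}=Ax_\tau+Bu_\tau\Big\}.
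\end{align*}
Its first optimal input is a linear function $K_jx$ of the state. In the attack-resilient receding-horizon control law (AR-RHC) of~\cite{ZM}, the operator sends the solution of the $N$-QP at each time. The actuator applies the next unused entry of the last plan that was delivered. By the principle of optimality, the closed loop is~\eqref{plant} with
\begin{align}
u(t)=K_{N-s(t)}\,x(t).\label{law}
\end{align}
The constraints of~\cite{ZM} are discussed in Remark~\ref{rem:con}.

Let $J_\vartheta(x)\triangleq\sum_{t\ge0}(\|x(t)\|^2+\|u(t)\|^2)$ be the cost of~\eqref{law} from $x(0)=x$, and let $J_0$ be the cost without attacks. The best constant is
\begin{align*}
\Gamma_{N,S}\triangleq\sup_{x\ne0}\ \sup_{\vartheta\in\att_S}\ \frac{J_\vartheta(x)}{V_N(x)}.
\end{align*}
The difference $\Gamma_{N,S}-\Gamma_{N,0}\ge0$ is the degradation due to the attacker.

\subsection{Main results}

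The proofs of the following results are given in Section~\ref{sec:proofs}.

\begin{theorem}\textbf{(Undecidability of the degradation)}\label{th:main}
Fix integers $N>S\ge1$ and a rational $\varepsilon\in(0,\frac12]$. There are an integer $n$, depending only on $N$, and a rational $\kappa>1$, depending only on $N$ and $\varepsilon$, with the following properties. Let $\mathcal{P}$ be the set of rational single-input plants of dimension $n$ with $\|A\|\le\varepsilon$, $\|B\|\le\varepsilon$ and $\Gamma_{N,0}=\kappa$.
\begin{enumerate}
\item \textbf{(Best constant)} No algorithm decides, given a plant in $\mathcal{P}$, whether $\Gamma_{N,S}>\kappa$.
\item \textbf{(One fixed plant)} There is a plant in $\mathcal{P}$ for which no algorithm decides, given $x\in\mathbb{Q}^n$, whether $J_\vartheta(x)>J_0(x)$ for some $\vartheta\in\att_S$.
\end{enumerate}
\end{theorem}

The theorem includes the case $N=2$, $S=1$, where the attacker cannot replay twice in a row. The first step of its proof is that optimality does not restrict the gains in~\eqref{law}, once states may be appended.

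\begin{theorem}\textbf{(Realization of arbitrary gains)}\label{th:real}
Let $A_0\in\mathbb{Q}^{n_0\times n_0}$, $B_0\in\mathbb{Q}^{n_0\times m}$ and $G_1,\dots,G_H\in\mathbb{Q}^{m\times n_0}$. One can compute a rational plant with $m$ inputs and state $x=(\xi,\zeta)$ such that $\xi(t+1)=A_0\xi(t)+B_0u(t)$, the matrices $A$ and $A_0$ have the same nonzero eigenvalues, and
\begin{align*}
K_j=[\,G_j\;\;0\,],\qquad j=1,\dots,H.
\end{align*}
\end{theorem}

\begin{remark}\label{rem:con}
Theorem~\ref{th:main} applies to the algorithm of~\cite{ZM} as stated there. Take unrestricted state and input sets, the auxiliary gain $K=0$, and $\bar Q=I$. The only remaining constraint is an ellipsoid $X_0=\{\|x\|^2_{\bar P}\le c\}$, where $I\le\bar P\le\frac43I$ because $\|A\|\le\frac12$. By Lemma~\ref{lem:contr}, each step of an unconstrained plan multiplies $\|x\|^2_{\bar P}$ by at most $\frac49$. The constraint is therefore inactive from $X_0$, and by homogeneity nothing is lost by starting in $X_0$. Moreover, the rate $\gamma_{N,S}$ of~\cite{ZM} tends to zero with $\|A\|$. For small $\varepsilon$, our plants thus lie in the range where that paper guarantees stability and bounds the cost.
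\end{remark}

\section{Discussion and an example}

\subsection{What can be computed}

Two nearby problems are tractable. Let $\vartheta^{(s)}$ be the attack that replays exactly at the times $1,\dots,s$.

\begin{proposition}\textbf{(Tractable problems)}\label{prop}
\begin{enumerate}
\item Let $\|A\|\le\frac12$, and define $\Gamma^{(t)}$ like $\Gamma_{N,S}$ but with only the first $t$ terms of $J_\vartheta$. Then $\Gamma^{(t)}\le\Gamma_{N,S}\le\Gamma^{(t)}+2\cdot3^{-t}$.
\item Let $A+BK_N$ be Schur stable. Then $J_\vartheta(x)\le J_0(x)$ for all $x$ and all $\vartheta\in\att_S$ if and only if $J_{\vartheta^{(s)}}\le J_0$, as quadratic forms, for $s=1,\dots,S$.
\end{enumerate}
\end{proposition}

The number $\Gamma^{(t)}$ is the largest of finitely many generalized eigenvalues. So, on $\mathcal{P}$, the best constant can be approximated to any additive accuracy. By the second part, one can also decide whether attacks are harmless from \emph{every} state. Theorem~\ref{th:main} says that one cannot decide whether they are harmless from a \emph{given} state, or for the worst-case ratio.

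\subsection{Consequences and scope}

No algorithm approximates $\Gamma_{N,S}-\Gamma_{N,0}$ on $\mathcal{P}$ within a constant factor, since it would distinguish zero from a positive number.

Next, consider any sound family of finite certificates for $\Gamma_{N,S}\le\kappa$ that can be checked by an algorithm, such as a hierarchy of matrix inequalities. Some plant in $\mathcal{P}$ satisfies the bound but has no certificate in the family. Otherwise, we could search in parallel for a certificate and for a $t$ with $\Gamma^{(t)}>\kappa$, and one of the two searches would end.

The same statements hold for denial-of-service attacks, which also lead to~\eqref{law}. Our plants have a very large dimension. They are stabilizable, as required in~\cite{ZM}, but not controllable. We make no claim about plants of low dimension or about controllable plants.

\subsection{The reverse scenario}

For a fixed horizon, \cite{ZM} measures security by the largest $S$ that its sufficient conditions allow. The true security level is the largest $S\le N-1$ for which~\eqref{law} is exponentially stable, uniformly over $\att_S$. We set it to $-1$ if there is no such $S$. Over a finite range of horizons, this level obeys no rule.

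\begin{theorem}\textbf{(Arbitrary security levels)}\label{th:level}
Let $f(1),\dots,f(H)$ be integers with $-1\le f(N)\le N-1$. There is a rational plant, in general with several inputs, such that $A$ is nilpotent and the following hold for all $0\le S<N\le H$.
\begin{enumerate}
\item If $S\le f(N)$, then $x(t)=0$ for all $t\ge2H+1$, all $x(0)$ and all $\vartheta\in\att_S$.
\item If $S>f(N)$, then a periodic attack in $\att_S$ makes some trajectory grow exponentially.
\end{enumerate}
\end{theorem}

For instance, up to any given $H$, every odd horizon may survive the longest admissible bursts, while every even horizon is stable without attacks but fails under isolated replays.

\subsection{An example}

Take $H=2$, $A_0=0$, $B_0=I_2$, and apply the construction~\eqref{rec}--\eqref{aug} below with $\delta=1$ to
\begin{align*}
G_1=\begin{bmatrix}0&2\\0&0\end{bmatrix},\qquad G_2=\begin{bmatrix}0&0\\2&0\end{bmatrix}.
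\end{align*}
It gives
\begin{align*}
L_1=\begin{bmatrix}0&8\\0&0\end{bmatrix},\qquad W_1=\begin{bmatrix}2&0\\0&50\end{bmatrix},\qquad L_2=\begin{bmatrix}0&-8\\110&0\end{bmatrix}.
\end{align*}
The resulting plant comes to rest in finite time without control. It also does so under attack-free AR-RHC with $N=1$ or $N=2$. Yet, with $N=2$ and a replay at each odd time, $\xi(0)=(1,0)$ leads to $\|\xi(t)\|=2^t$.

\section{Conclusions}

We have shown that no algorithm decides whether replay attacks raise the best constant in the cost bound for AR-RHC. This holds for each fixed $N>S\ge1$, even for contracting single-input loops without active constraints. We have also shown that, with appended states, finite-horizon optimality allows any finite list of gains. Whether exact analysis is possible for controllable plants, or in small dimensions, is left open.

\section{Appendix: Technical proofs}\label{sec:proofs}

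We first build a plant with prescribed gains and an adjustable cost. We then construct a scalar switched filter whose payoff to the attacker encodes an automaton. The proof of Theorem~\ref{th:main} combines the two.

\begin{lemma}\textbf{(Contraction)}\label{lem:contr}
If $\|A\|\le\frac12$, then $\|K_jx\|^2+\|(A+BK_j)x\|^2\le\frac13\|x\|^2$ for all $j\ge1$ and all $x$.
\end{lemma}

\begin{pf}
The left side plus $\|x\|^2$ is at most $V_j(x)$. The zero input gives $V_j(x)\le\sum_{i\ge0}\|A^ix\|^2\le\frac43\|x\|^2$.
\end{pf}

Consider the data of Theorem~\ref{th:real} and a rational $\delta\in(0,1]$. Write $w\triangleq(\xi,u)$, $\nu\triangleq\delta^{H+1}$ and $\beta_j\triangleq\sum_{i=0}^j\delta^{2i}$. Starting from $W_0=I$, define for $j=1,\dots,H$
\begin{equation}\label{rec}
\begin{aligned}
D_j&\triangleq(\beta_j+j\nu^2)I+B_0^TW_{j-1}B_0,\\
L_j&\triangleq\nu^{-2}\big(D_jG_j+B_0^TW_{j-1}A_0\big)-\sum_{i=1}^{j-1}L_i,\\
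\ell_j(w)&\triangleq\beta_j\|w\|^2+\nu^2\sum_{i=1}^j\|u-L_i\xi\|^2,\\
\|\xi\|^2_{W_j}&\triangleq\ell_j(\xi,G_j\xi)+\|(A_0+B_0G_j)\xi\|^2_{W_{j-1}}.
\end{aligned}
\end{equation}
Let $C_j\triangleq[\,-L_j\;\;I\,]$ for $j\le H$, and let $C_{H+1}$ be any rational matrix with $n_0+m$ columns. The appended state is $\zeta=(p_1,\dots,p_H,z_1,\dots,z_{H+1})$. With $p_0\triangleq w$, and with $+$ denoting the next value, the plant is
\begin{align}
\xi^+=A_0\xi+B_0u,\qquad p_i^+=\delta p_{i-1},\qquad z_i^+=\delta^{H+2-i}C_ip_{i-1}.\label{aug}
\end{align}

\begin{lemma}\textbf{(Appended delay lines)}\label{lem:real}
Plant~\eqref{aug} has the following properties.
\begin{enumerate}
\item $K_j=[\,G_j\;\;0\,]$ for $j=1,\dots,H$.
\item There is a quadratic form $Z\ge0$ such that $V_H(x)=\|\xi\|^2_{W_H}+Z(\zeta)$ and, for every input sequence,
\begin{align*}
\sum_{t\ge0}\big(\|x(t)\|^2+\|u(t)\|^2\big)=Z(\zeta(0))+\sum_{t\ge0}\big(\ell_H(w(t))+\nu^2\|C_{H+1}w(t)\|^2\big).
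\end{align*}
\item $\|A\|\le\|A_0\|+\delta+\delta\max_i\|C_i\|$ and $\|B\|\le\|B_0\|+2\delta$.
\end{enumerate}
\end{lemma}

\begin{pf}
For $t\ge i$, we have $p_i(t)=\delta^iw(t-i)$ and $z_i(t)=\nu C_iw(t-i)$. For $t<i$, these blocks depend only on $\zeta(0)$. Let $Z_j(\zeta(0))$ be the total squared norm of the blocks of the latter kind over the times $t\le j$. No such block occurs after time $H$, and we put $Z\triangleq Z_H$. Collecting the terms that contain each $w(t)$ gives the infinite-horizon identity. It also shows that, for $j\le H$, the objective of the $j$-QP equals
\begin{align*}
Z_j(\zeta(0))+\sum_{t=0}^{j-1}\ell_{j-t}(w(t))+\|\xi(j)\|^2.
\end{align*}

We minimize this by dynamic programming. Suppose that the cost-to-go with $j-1$ steps left is $\|\xi\|^2_{W_{j-1}}$, which is true for $j=1$. With $j$ steps left, we minimize $\ell_j(\xi,u)+\|A_0\xi+B_0u\|^2_{W_{j-1}}$. This is strictly convex in $u$, and its minimizer solves
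\begin{align*}
D_ju=\Big(\nu^2\sum_{i=1}^jL_i-B_0^TW_{j-1}A_0\Big)\xi=D_jG_j\xi.
\end{align*}
Hence $u=G_j\xi$, and the minimum is $\|\xi\|^2_{W_j}$. This proves the first two parts.

For the third part, split $A$ and $B$ according to the three equations in~\eqref{aug}. Different blocks $p_i^+$ read different blocks of the state, and so do different blocks $z_i^+$. The input enters $\zeta^+$ only through $p_1^+$ and $z_1^+$, with gains $\delta$ and $\nu\le\delta$.
\end{pf}

The source of undecidability is the following result~\cite[Theorem~3]{Rote}. There are two fixed rational row-stochastic matrices $M_1,M_2$ of order $d=572$ for which no algorithm decides, given a rational probability vector $\pi$, whether
\begin{align}
\big(\pi^TM_{a_1}\cdots M_{a_l}\big)_1>\tfrac14\quad\text{for some }l\ge1\text{ and }a_1,\dots,a_l\in\{1,2\}.\label{pfa}
\end{align}
Here the single accepting state is numbered first. Excluding the empty word is harmless, because it can be tested separately. We call $\pi$ \emph{accepting} if~\eqref{pfa} holds. We also put $M_0\triangleq0$ and $\theta\triangleq1/(24d)$.

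We now single out certain time instants, called \emph{gates}, which are grouped in \emph{rounds} $k\in\mathbb{Z}$. Round $k$ consists of $3d$ letter gates $(k,a,i)$, with letter $a\in\{0,1,2\}$ and $1\le i\le d$, followed by one test gate $(k,*)$. Let $R\triangleq2(3d+1)$, and number the gates of rounds $0$ and $1$ in order by $\iota=1,\dots,R$. Gate $\iota$ is placed at time
\begin{align*}
\alpha_\iota\triangleq2(R\iota^2+\iota).
\end{align*}
The gates of round $k+2$ are those of round $k$ delayed by $T\triangleq2\alpha_R$. All gates are at even times, and those at nonnegative times belong to the rounds $k\ge0$ and are positive. Two gates in the same round, or in consecutive rounds, are less than $T$ apart.

The next lemma uses the classical device of a Sidon set, that is, a set whose differences are all distinct.

\begin{lemma}\textbf{(Periodic weights from a time-invariant filter)}\label{lem:sidon}
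Let a weight $\omega(t,t')$ be given for all gates $t'<t<t'+T$, with $\omega(t+T,t'+T)=\omega(t,t')$. Then the rule $h_{t-t'}\triangleq\omega(t,t')$, with $h_\tau\triangleq0$ for the remaining lags $1\le\tau<T$, is well defined. If a sequence $y$ vanishes at all non-gates before a gate $t$, then
\begin{align*}
\sum_{\tau=1}^{T-1}h_\tau\,y(t-\tau)=\sum_{t'}\omega(t,t')\,y(t').
\end{align*}
\end{lemma}

\begin{pf}
For $\iota>\iota'$, we have $\frac12(\alpha_\iota-\alpha_{\iota'})=R(\iota^2-\iota'^2)+(\iota-\iota')$. The remainder of this number modulo $R$ determines $\iota-\iota'$, and the quotient then determines $\iota+\iota'$. So the differences $\alpha_\iota-\alpha_{\iota'}$ with $\iota\ne\iota'$ are distinct. They lie in $(-T/2,T/2)$, so they are also distinct and nonzero modulo $T$. Each lag $1\le\tau<T$ therefore arises from at most one pair of gates, up to shifts by $T$. Both claims follow.
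\end{pf}

We apply the lemma twice. In both cases, weights that are not listed are zero.
\begin{itemize}
\item The filter $h$ has weight $\theta(M_a)_{ji}$ from $(k-1,a',j)$ to $(k,a,i)$, for every $a'$.
\item The filter $g$ has weight $-100$ from a letter gate to each later letter gate of the same round that has a different letter. It has weight $1$ from $(k,1,1)$ to $(k,*)$, and from $(k,2,1)$ to $(k,*)$.
\end{itemize}
Then $h\ge0$ and $\sum_\tau h_\tau=12d\theta=\frac12$. The positive coefficients of $g$ sum to $4$. Two reference sequences are defined for $t\ge0$ in Table~\ref{tab}. Notice that $\frac12\le r(t)\le2$ and $b(t)\le0$.

\begin{table}[ht]
\caption{The reference sequences}\label{tab}
\centering
\begin{tabular}{|l|l|l|}
\hline
time $t$ & $r(t)$ & $b(t)+\theta^t$\\ \hline
gate $(k,0,i)$ & $1+\theta^k\pi_i$ & $0$\\ \hline
gate $(k,a,i)$, $a\in\{1,2\}$ & $1-\theta\sum_j(M_a)_{ji}$ & $0$\\ \hline
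gate $(k,*)$ & $1$ & $-1-\theta^k/4$\\ \hline
not a gate & $1$ & $-100$\\ \hline
\end{tabular}
\end{table}

Given an attack $\vartheta$, let $y(t)=0$ for $t<0$ and
\begin{align}
y(t)=\vartheta(t)\Big(r(t)+\sum_\tau h_\tau y(t-\tau)\Big),\qquad v(t)=b(t)+\sum_\tau g_\tau y(t-\tau).\label{filter}
\end{align}

These recursions have a rational time-invariant realization. Indeed, $r$ is a sum of two sequences and $b$ is a sum of three, each satisfying $\sigma(t+T)=\chi\sigma(t)$ for some $\chi\in\{1,\theta^2,\theta^T\}$. Each such sequence is generated by a register that holds $(\sigma(t),\dots,\sigma(t+T-1))$. One more register holds the last $T-1$ values of $y$. We obtain a system of dimension $n_0=6T-1$,
\begin{align}
\hat\xi^+=\hat A\hat\xi+\hat By,\qquad y(t)=\vartheta(t)\hat G\hat\xi(t),\qquad v(t)=\hat F\hat\xi(t),\label{core}
\end{align}
which reproduces~\eqref{filter} from a rational initial state $\xi_\pi\ne0$. The matrices in~\eqref{core} do not depend on $\pi$.

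Choose rationals $c_1\ge\max\{1,\|\hat A\|+\|\hat B\|\|\hat G\|\}$ and $c_2\ge2\|\hat G\|\|\hat F\|$. For $0<q\le\theta/c_1^4$, the attacker's \emph{payoff} from an arbitrary initial state $\hat\xi(0)=\xi$ is the quadratic form
\begin{align*}
\Omega_\vartheta(\xi)\triangleq\sum_{t\ge0}q^t\,y(t)\,v(t).
\end{align*}
It is zero if there is no replay. Otherwise, let $t_1$ be the time of the first replay. Since $\|\hat\xi(t)\|\le c_1^t\|\xi\|$ and $qc_1^2\le\frac12$, we have
\begin{align}
|\Omega_\vartheta(\xi)|\le c_2(qc_1^2)^{t_1}\|\xi\|^2.\label{norm}
\end{align}

\begin{lemma}\textbf{(Payoff from $\xi_\pi$)}\label{lem:pay}
\begin{enumerate}
\item If $\pi$ is accepting, then $\Omega_\vartheta(\xi_\pi)>0$ for some $\vartheta\in\att_1$.
\item If $\pi$ is not accepting, then $\Omega_\vartheta(\xi_\pi)\le-\frac12(q\theta)^{t_1}$ for every attack with first replay at $t_1$.
\end{enumerate}
\end{lemma}

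\begin{pf}
By induction in~\eqref{filter}, $\frac12\le y(t)\le4$ at every replay, and $y(t)=0$ at other times. Hence $v(t)\le16$ for all $t$.

Call a replay a \emph{violation} if it is not at a gate, or if it is at a letter gate and an earlier replay in the same round used a different letter. Before the first violation, Lemma~\ref{lem:sidon} applies and each round uses at most one letter. For those rounds, define row vectors $\mu_k$ as follows, with $\mu_{-1}=0$:
\begin{align*}
\mu_k\triangleq\begin{cases}0&\text{if round $k$ uses no letter},\\ \pi^T&\text{if it uses the letter }0,\\ \mu_{k-1}M_a&\text{if it uses the letter }a\in\{1,2\}.\end{cases}
\end{align*}
We claim that, at each letter gate before the first violation,
\begin{align}
y(k,a,i)\le1+\theta^k(\mu_k)_i.\label{dom}
\end{align}
This is clear if there is no replay at the gate, and it is an equality for a replay with $a=0$. For a replay with $a\in\{1,2\}$, we have
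\begin{align}
y(k,a,i)=1+\theta\sum_j(M_a)_{ji}\Big(\sum_{a'}y(k-1,a',j)-1\Big).\label{step}
\end{align}
At most one term of the inner sum is nonzero, so~\eqref{dom} follows by induction on $k$.

At a replay that precedes the first violation, we also have
\begin{equation}\label{vv}
\begin{aligned}
v(t)&=-\theta^t&&\text{at a letter gate},\\
v(t)&=-\theta^t+y(k,1,1)+y(k,2,1)-1-\theta^k/4&&\text{at the gate }(k,*).
\end{aligned}
\end{equation}
In the second case, $y(t)=1$.

\textbf{[Part 1]} Let $a_1,\dots,a_l$ satisfy~\eqref{pfa} with margin $\Delta>0$, and let $e\ge0$ be an integer. Replay at all $d$ gates of letter $0$ in round $2e$. For $i=1,\dots,l$, replay at all $d$ gates of letter $a_i$ in round $2e+i$. Finally, replay at the test gate of round $2e+l$. Its time is $eT+t_*$, where $t_*$ does not depend on $e$.

This attack belongs to $\att_1$, because its replays are at positive even times. It has no violation, and by~\eqref{step} equality holds in~\eqref{dom} at its replays. All replays occur after time $eT$. So~\eqref{vv} gives
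\begin{align*}
\Omega_\vartheta(\xi_\pi)=q^{eT+t_*}\theta^{2e+l}\Delta-\sum_t(q\theta)^ty(t)\ge q^{eT}\big(q^{t_*}\theta^l\Delta\,\theta^{2e}-8\,\theta^{eT}\big).
\end{align*}
Since $T>2$, this is positive for large $e$.

\textbf{[Part 2]} If round $k$ uses the letter $1$ or $2$, then $\mu_k$ is either zero or the product of $\pi^T$ with a nonempty word in $M_1,M_2$. As $\pi$ is not accepting, $(\mu_k)_1\le\frac14$, and~\eqref{dom} gives $y(k,1,1)+y(k,2,1)\le1+\theta^k/4$. In other rounds this sum is zero. By~\eqref{vv}, each replay at a time $t$ before the first violation therefore contributes at most $-\frac12(q\theta)^t$ to the payoff.

Suppose that there is a first violation, at time $t'$. Either $b(t')\le-100$, or a weight $-100$ multiplies a value $y\ge\frac12$ in $v(t')$. In both cases $v(t')\le16-50$, so $y(t')v(t')\le-17$. At all later times, $y(t)v(t)\le64$. Since $q\le\frac15$, the terms with $t\ge t'$ sum to at most
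\begin{align*}
q^{t'}\Big(-17+\frac{64q}{1-q}\Big)\le-q^{t'}.
\end{align*}
The first replay either precedes the first violation or is that violation. The claimed bound follows in both cases.
\end{pf}

The term $-\theta^t$ in $b$ charges each replay a small amount. An attacker who holds an accepted word can make this charge negligible by starting late. The next lemma shows that the charge still outweighs what can be gained by perturbing the initial state. Let $\Pi$ be the orthogonal projector onto the orthogonal complement of $\xi_\pi$, and let $c_3\triangleq2c_2^2\|\xi_\pi\|^2+c_2$.

\begin{lemma}\textbf{(Payoff from all initial states)}\label{lem:all}
If $\pi$ is not accepting, then $\Omega_\vartheta(\xi)\le c_3\|\Pi\xi\|^2$ for all $\xi$ and all $\vartheta$.
\end{lemma}

\begin{pf}
We may assume that there is a replay. By~\eqref{norm}, the symmetric matrix of $\Omega_\vartheta$ has norm at most $o\triangleq c_2(qc_1^2)^{t_1}\le c_2$. Write $\xi=\lambda\xi_\pi+\Pi\xi$. By Lemma~\ref{lem:pay},
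\begin{align*}
\Omega_\vartheta(\xi)&\le-\tfrac12(q\theta)^{t_1}\lambda^2+2o\,|\lambda|\,\|\xi_\pi\|\,\|\Pi\xi\|+o\,\|\Pi\xi\|^2\\
&\le\big(2o^2(q\theta)^{-t_1}\|\xi_\pi\|^2+o\big)\|\Pi\xi\|^2,
\end{align*}
where the second step maximizes over $\lambda$. Finally, $o^2(q\theta)^{-t_1}=c_2^2(qc_1^4/\theta)^{t_1}\le c_2^2$.
\end{pf}

\textbf{Proof of Theorem~\ref{th:real}:} Use plant~\eqref{aug} with $\delta=1$ and $C_{H+1}=0$. Its matrix $A$ is block triangular, and the diagonal blocks are $A_0$ and a nilpotent matrix. The gains are given by Lemma~\ref{lem:real}.\hfill$\blacksquare$

\medskip
\textbf{Proof of Theorem~\ref{th:main}:} We compute a plant in $\mathcal{P}$ from $\pi$. Put $H=N$ and $\delta=\varepsilon/4$, and let
\begin{align*}
\kappa\triangleq1+2\nu^2/\beta_N,\qquad c_4\triangleq\beta_N+(N+1)\nu^2.
\end{align*}

\emph{Step 1: The gains.} For a rational $\rho>0$ with $q\triangleq\rho^4\le\theta/c_1^4$, define
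\begin{align*}
A_0\triangleq\rho^2\hat A,\qquad B_0\triangleq\rho\hat B,\qquad G\triangleq\rho\hat G,\qquad F\triangleq\rho^{-1}\hat F.
\end{align*}
Prescribe $G_N=0$ and $G_j=G$ for $j<N$. By Lemma~\ref{lem:real}, whatever $C_{N+1}$ is, the law~\eqref{law} for plant~\eqref{aug} becomes $u(t)=\vartheta(t)G\xi(t)$. A comparison with~\eqref{core}, started from the same state, gives $\xi(t)=\rho^{2t}\hat\xi(t)$ and $u(t)=\rho^{2t+1}y(t)$. Hence
\begin{align}
u(t)\big(u(t)-G\xi(t)\big)=0,\qquad\sum_{t\ge0}u(t)\,F\xi(t)=\Omega_\vartheta(\xi(0)).\label{two}
\end{align}

\emph{Step 2: The cost.} The matrix $W_N$ does not depend on $C_{N+1}$. For a rational $\eta\ge0$, we may thus define the rational quadratic forms
\begin{align*}
\Psi(\xi)&\triangleq\kappa\|\xi\|^2_{W_N}-\nu^2\|\Pi\xi\|^2,\\
\ell(w)&\triangleq\Psi(\xi)-\Psi(A_0\xi+B_0u)+c_4\,u(u-G\xi)+\eta\,uF\xi.
\end{align*}
The term $u(u-G\xi)$ is the sector term familiar from the circle criterion. It makes $\ell$ positive in $u$ and vanishes along every attacked trajectory.

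First take $\eta=0$ and let $\rho\to0$. Then $A_0$, $B_0$ and $G$ tend to zero. Induction in~\eqref{rec} gives $L_j\to0$ and $W_j\to\beta_jI$. Therefore
\begin{align*}
\ell(w)-\ell_N(w)\to\nu^2\big(2\|\xi\|^2-\|\Pi\xi\|^2+u^2\big),
\end{align*}
and this limit lies between $\nu^2\|w\|^2$ and $2\nu^2\|w\|^2$. By repeated halving, we can find $\rho$ for which $\|A_0\|\le\delta$, $\|B_0\|\le\delta$, $\|L_j\|\le1$ for all $j$, and
\begin{align*}
\tfrac12\nu^2\|w\|^2\le\ell(w)-\ell_N(w)\le3\nu^2\|w\|^2.
\end{align*}
Each of these conditions is a rational matrix inequality and can be checked exactly.

Now choose $\eta>0$ with $\eta\|F\|\le\nu^2$ and $\eta c_3\le\nu^2$. Then $0\le\ell-\ell_N\le4\nu^2\|w\|^2$. Completing squares writes $\nu^{-2}(\ell-\ell_N)$ as a combination of $n_0+1$ squares of rational linear forms, with nonnegative rational coefficients. Each coefficient is a sum of four rational squares. We can thus compute a rational $C_{N+1}$ with $4(n_0+1)$ rows such that
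\begin{align*}
\ell_N(w)+\nu^2\|C_{N+1}w\|^2=\ell(w),\qquad\|C_{N+1}\|\le2.
\end{align*}
This completes plant~\eqref{aug}. It has one input and dimension $n=n_0+N+(N+4)(n_0+1)$. By Lemma~\ref{lem:real}, $\|A\|\le4\delta=\varepsilon$ and $\|B\|\le\varepsilon$.

\emph{Step 3: The cost under attack.} By Lemma~\ref{lem:contr}, $\xi(t)\to0$ under every attack. The terms of $\ell$ that contain $\Psi$ telescope. So Lemma~\ref{lem:real} and~\eqref{two} give, for $x=(\xi,\zeta)$,
\begin{align}
J_\vartheta(x)=\Psi(\xi)+\eta\,\Omega_\vartheta(\xi)+Z(\zeta).\label{cost}
\end{align}
Since $V_N(x)=\|\xi\|^2_{W_N}+Z(\zeta)$, this is equivalent to
\begin{align}
J_\vartheta(x)-\kappa V_N(x)=\eta\,\Omega_\vartheta(\xi)-\nu^2\|\Pi\xi\|^2-(\kappa-1)Z(\zeta).\label{gap}
\end{align}
Without attacks, the right side is nonpositive, and it vanishes at $x_\pi\triangleq(\xi_\pi,0)$. Hence $\Gamma_{N,0}=\kappa$, and the plant belongs to $\mathcal{P}$.

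\textbf{[Part 1: Best constant]} If $\pi$ is accepting, Lemma~\ref{lem:pay} provides an attack in $\att_1\subseteq\att_S$ that makes~\eqref{gap} positive at $x_\pi$. Thus $\Gamma_{N,S}>\kappa$. If $\pi$ is not accepting, Lemma~\ref{lem:all} and $\eta c_3\le\nu^2$ make~\eqref{gap} nonpositive for all states and attacks. Thus $\Gamma_{N,S}=\kappa$. An algorithm for Part~1 would therefore decide~\eqref{pfa}.

\textbf{[Part 2: One fixed plant]} Build the plant once, for any one probability vector. The matrices in~\eqref{core} and the condition on $q$ do not depend on that vector. So, for this plant and \emph{every} $\pi$, identity~\eqref{cost} gives
\begin{align*}
J_\vartheta(x_\pi)-J_0(x_\pi)=\eta\,\Omega_\vartheta(\xi_\pi).
\end{align*}
By Lemma~\ref{lem:pay}, this is positive for some $\vartheta\in\att_S$ exactly when $\pi$ is accepting.\hfill$\blacksquare$

\medskip
\textbf{Proof of Proposition~\ref{prop}:} By Lemma~\ref{lem:contr}, the running cost at time $\tau$ is at most $\frac43\,3^{-\tau}\|x(0)\|^2$. The terms with $\tau\ge t$ therefore sum to at most $2\cdot3^{-t}\|x(0)\|^2\le2\cdot3^{-t}V_N(x(0))$. This proves the first part.

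In the second part, necessity is clear. For sufficiency, consider a delivery at state $x$ that is followed by exactly $s$ replays. Let $j_s(x)$ be the cost of these $s+1$ steps, and let $\Phi_sx$ be the state at the next delivery. Then
\begin{align*}
j_s(x)+J_0(\Phi_sx)=J_{\vartheta^{(s)}}(x)\le J_0(x),
\end{align*}
with equality for $s=0$. Summing over the successive deliveries of any attack, and using $J_0\ge0$, gives $J_\vartheta\le J_0$.\hfill$\blacksquare$

\medskip
\textbf{Proof of Theorem~\ref{th:level}:} For each $M\le H$ with $f(M)\le M-2$, put $s_M\triangleq f(M)+1$ and introduce basis vectors $e_{M,0},\dots,e_{M,s_M}$. The second index is taken modulo $s_M+1$. Define
\begin{align*}
G_je_{M,i}\triangleq\begin{cases}2e_{M,i+1}&\text{if }j=M-i,\\0&\text{otherwise},\end{cases}\qquad0\le i\le s_M.
\end{align*}
If there is no such $M$, take $n_0=1$ and all $G_j=0$. Apply the construction of Theorem~\ref{th:real} with $A_0=0$ and $B_0=I$. Then $A$ is nilpotent, and the closed loop satisfies $\xi(t+1)=G_{N-s(t)}\xi(t)$.

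If $S>f(N)$, then $f(N)\le N-2$ and $s_N\le S$. The attack with exactly $s_N$ replays after each delivery doubles $\|\xi\|$ at every step, starting from $e_{N,0}$.

Conversely, suppose that $\xi(H)\ne0$ for some initial state and some attack in $\att_S$. Then some basis vector $e_{M,i}$ survives the first $H\ge s_M+1$ steps. During these steps, the index $N-s(t)$ must take all the values $M,M-1,\dots,M-s_M$, and no others. Its largest value is $N$, attained at $t=0$, so $M=N$. Its smallest value then shows that $S\ge s_N>f(N)$.

Hence, if $S\le f(N)$, we have $w(t)=0$ for all $t\ge H$. The delay lines in~\eqref{aug} are then empty from time $2H+1$ on.\hfill$\blacksquare$

\end{document}
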